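# Switching the inner scheme of inexact Newton regularizations: a cardioid bound and convergence without stability

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of inexact Newton regularizations presumes one fixed inner iteration. We ask what happens if Landweber, steepest descent, implicit and conjugate gradient steps are mixed by an arbitrary, possibly discontinuous rule. For a linear system $Tf=g$ in Hilbert spaces and the starting point $0$ we show that the residual never leaves a cardioid. In particular $\|Tf_m\|\le\frac{2}{\sqrt3}\|g\|$, and both bounds are sharp. For pure steepest descent Lechleiter and Rieder proved the constant $2$ and conjectured $1$. The conjecture is false: the best constant for the first four iterates is $1/\cos(\pi/14)$. Under a tangential cone condition with constant $L$ and a range condition, the cardioid gives the sharp tolerance threshold $(1-L^2)/(1+3L^2)$ for the decrease of the nonlinear residuals. For small $L$, suitable tolerances, implicit steps of bounded length and a locally unique solution, the mixed method converges strongly as the noise level tends to zero. No stability hypothesis on the inner iteration is needed. That hypothesis can also be removed from the general theorem of Lechleiter and Rieder if the derivatives are compact, but not in general.

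**Mathematics Subject Classification** 65J20 · 65J22 · 65F10

## 1 Introduction

Inexact Newton methods for nonlinear ill-posed problems go back to Hanke [4] and Rieder [12]. Lechleiter and Rieder [9] put them on a common footing: five properties of the inner iteration imply convergence, and four classical iterations have these properties. Later work gave optimal rates under stronger conditions on the nonlinearity [7] and extensions to Banach spaces [10]. In these papers the inner scheme is chosen once and for all.

A theory which admits several schemes invites a question that, to our knowledge, has not been asked: *may they be mixed?* An implementation might restart conjugate gradients, damp a step, or change the scheme when progress slows down. Two of the five properties are then in doubt. One is a bound on the length of the linearized step, whose best constant was left open in [9] even for steepest descent. The other is continuous dependence on the data, which a switching rule destroys. We show that mixing is allowed and determine what it costs.

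We first fix the setting. Let $X,Y$ be real Hilbert spaces and let $F\colon\mathsf D(F)\subset X\to Y$ be continuously Fréchet differentiable on an open set. We seek $x^+$ with $F(x^+)=y$ from data satisfying $\|y-y^\delta\|\le\delta$, $\delta>0$. Write
$$A_n=F'(x_n),\qquad b_n=y^\delta-F(x_n),\qquad e_n=x^+-x_n,$$
$$E(v,w)=F(v)-F(w)-F'(w)(v-w).$$
The algorithm `REGINN` applies an inner iteration $\{s_{n,m}\}_m$, $s_{n,0}=0$, to $A_ns=b_n$. Given a tolerance $\mu_n\in\,]0,1[$ it sets
$$x_{n+1}=x_n+s_{n,m_n},\qquad m_n=\min\{m:\|b_n-A_ns_{n,m}\|<\mu_n\|b_n\|\}.\tag{1.1}$$
It stops at the first index $N=N(\delta)$ with $\|b_N\|\le R\delta$. The five properties of [9] are:

- **(P1)** $\langle A_ns_{n,m},b_n\rangle>0$ for $m\ge1$ if $A_n^*b_n\ne0$.
- **(P2)** $A_ns_{n,m}\to P_{\overline{\mathsf R(A_n)}}\,b_n$ as $m\to\infty$.
- **(P3)** $\|A_ns_{n,m}\|\le\Theta\|b_n\|$ for all $n,m$.
- **(P4)** $s_{n,m}=s_{n,m-1}+A_n^*z_m$ for $1\le m\le m_n$ and, if $\gamma_n=\|b_n-A_ne_n\|/\|b_n\|<1$,
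$$\|s_{n,m}-e_n\|^2-\|s_{n,m-1}-e_n\|^2<C_{\rm M}\|b_n\|\|z_m\|\Big(\Psi(\gamma_n)-\frac{\|b_n-A_ns_{n,m-1}\|}{\|b_n\|}\Big).$$
Here $C_{\rm M}>0$, and $\Psi$ is continuous and increasing with $\Psi(t)\ge t$ on $[0,1]$.
- **(P5)** (Stability) As $\delta\to0$, each $s_{n,m}$, $m\le m_n$, converges to its counterpart for exact data.

In Sect. 2 we prove (P1)–(P3) for every mixed iteration, with the sharp constant $\Theta=2/\sqrt3$. This follows from a sharp bound on the angle between residual and right-hand side. We then refute the conjecture of [9, Remark A.1] that $\Theta=1$ for steepest descent, and we find the tolerances which guarantee decreasing nonlinear residuals.

Section 3 treats local convergence under a cone condition on a ball in which $x^+$ is the only solution. We dispense with (P5) for mixed iterations, and also for arbitrary schemes satisfying (P2)–(P4) if the derivatives of $F$ are compact. An example shows that compactness cannot be omitted from the latter statement. Computations for the individual schemes are collected in two appendices. We do not study convergence rates.

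## 2 Residual geometry and level set analysis

### 2.1 Mixed iterations

Let $T\in\mathcal L(X,Y)$, $0\ne g\in Y$ and $B=TT^*$. For iterates $f_m$ we write $r_m=g-Tf_m$.

**Definition 2.1** A *mixed iteration* starts with $f_0=0$. If $T^*r_{m-1}=0$, then $f_m=f_{m-1}$. Otherwise $f_m$ results from any one of the following steps.

- **(G)** A gradient step $f_m=f_{m-1}+aT^*r_{m-1}$ with $0<a\le\|T^*r_{m-1}\|^2/\|Br_{m-1}\|^2$.
- **(I)** An implicit step $f_m=f_{m-1}+T^*(\alpha I+B)^{-1}r_{m-1}$ with $\alpha>0$.
- **(C)** A step of the cg-method for the normal equation. It either opens a new cycle at $f_{m-1}$ or continues the cycle of the preceding step.

Within one run, the numbers $a$ and $1/\alpha$ are bounded away from zero. No other restriction is placed on the choices.

The largest $a$ in (G) gives steepest descent, and $a<\|T\|^{-2}$ gives a Landweber step. All three steps reduce the residual norm strictly.

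A cg cycle of $k$ steps multiplies the residual by $q(B)$, where $q$ is a polynomial of degree $k$ with $q(0)=1$ and $k$ zeros in $]0,\|T\|^2]$, see [3, Chap. 2]. Hence
$$r_m=p_m(B)g,\qquad f_m=T^*h_m(B)g,\qquad h_m(\lambda)=\frac{1-p_m(\lambda)}{\lambda},\tag{2.1}$$
where $p_m$ is a finite product of factors $1-a_i\lambda$ and $(1+a_i\lambda)^{-1}$ with $a_i>0$. We put $t_m=-p_m'(0)=\sum_ia_i$. Unless the iteration becomes stationary, $t_m\to\infty$.

For any such product $p$ let $\zeta(p)\in\,]0,\infty]$ be its smallest zero, with $\zeta(p)=\infty$ if there is none. Define
$$\widehat p=p\,\mathbf 1_{[0,\zeta(p)[}\quad\text{on }[0,\infty[.$$
Then $\widehat p$ is nonincreasing with values in $[0,1]$, and $\widehat{pq}=\widehat p\,\widehat q$. Let $\sigma_r$ be the scalar spectral measure of $B$ for the vector $r$. We call $p$ *dominated for $r$* if
$$\|p(B)r\|^2\le\int\widehat p\,d\sigma_r.\tag{2.2}$$

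**Lemma 2.2** *The function $q$ belonging to a step (G), a step (I), or any number of steps of one cg cycle is dominated for the residual at which the step or cycle starts.*

The proof is in Appendix A. Beyond its first zero a dominated function may be very large. Nevertheless, domination survives composition.

**Lemma 2.3** *If $p$ is dominated for $g$ and $q$ is dominated for $p(B)g$, then $pq$ is dominated for $g$.*

*Proof* By assumption $\|(pq)(B)g\|^2\le\int\widehat q\,p^2\,d\sigma_g$. It suffices to show that $\int\widehat q\,(\widehat p-p^2)\,d\sigma_g\ge0$. This is clear if $\zeta=\zeta(p)$ is infinite. Otherwise both $\widehat p-p^2$ and $\widehat q-\widehat q(\zeta)$ are nonnegative on $[0,\zeta[$ and nonpositive on $[\zeta,\infty[$. Their product is nonnegative, so
$$\int\widehat q\,(\widehat p-p^2)\,d\sigma_g\ge\widehat q(\zeta)\int(\widehat p-p^2)\,d\sigma_g\ge0.\qquad\square$$

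**Theorem 2.4** *Let $\{f_m\}$ be a mixed iteration and $\rho_m=\|r_m\|/\|g\|$. Then, for every $m$,*
$$\langle r_m,g\rangle\ge\rho_m(2\rho_m-1)\|g\|^2\tag{2.3}$$
*and*
$$\|Tf_m\|\le\sqrt{(1-\rho_m)(1+3\rho_m)}\,\|g\|\le\frac2{\sqrt3}\|g\|.\tag{2.4}$$
*Moreover, (P1) and (P2) hold.*

*Proof* The iterate $f_m$ is reached by finitely many steps (G), steps (I) and cg cycles. By Lemmas 2.2 and 2.3, $p_m$ is dominated for $g$. With the orthogonal projection $P=\mathbf 1_{[0,\zeta(p_m)[}(B)$ this reads
$$\|r_m\|^2\le\langle r_m,Pg\rangle.\tag{2.5}$$
Since $2P-I$ is an isometry,
$$2\|r_m\|^2\le\langle r_m,g\rangle+\langle r_m,(2P-I)g\rangle\le\langle r_m,g\rangle+\|r_m\|\|g\|,$$
which is (2.3). Consequently,
$$\|Tf_m\|^2=\|g-r_m\|^2\le(1+2\rho_m-3\rho_m^2)\|g\|^2.$$
The quadratic attains its maximum $4/3$ at $\rho_m=1/3$. This proves (2.4).

If $T^*g\neq0$ and $m\ge1$, then $\|r_m\|<\|g\|$. Hence $2\langle Tf_m,g\rangle=\|g\|^2+\|Tf_m\|^2-\|r_m\|^2>0$, which is (P1).

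Property (P2) is immediate if the iteration becomes stationary. Otherwise we use $\widehat p_m(\lambda)\le(1+t_m\lambda)^{-1}$ in (2.2) and obtain $\limsup\|r_m\|\le\|P_{\mathsf R(T)^\perp}g\|$. As $P_{\mathsf R(T)^\perp}r_m=P_{\mathsf R(T)^\perp}g$ for all $m$, (P2) follows. □

If $\phi$ is the angle between $r_m$ and $g$, then (2.3) says $\rho_m\le(1+\cos\phi)/2$. Thus the residual lies inside a cardioid. Every point of this curve can be approached in two steps.

*Example 2.5* Let $\rho=\cos^2\varphi$ with $\varphi\in\,]0,\pi/2[$. In $\mathbb R^2$ take
$$B=\operatorname{diag}(\varepsilon,1),\qquad T=B^{1/2},\qquad g=(\cos\varphi,\sin\varphi).$$
Perform a Landweber step with $a=1-\varepsilon\cot^2\varphi$ and then a steepest descent step. As $\varepsilon\to0$,
$$r_1\to(\cos\varphi,0),\qquad\varepsilon^{-1}Br_1\to\cot\varphi\,(\sin\varphi,\cos\varphi).$$
The second step projects $r_1$ orthogonally onto $(Br_1)^\perp$, so $r_2\to\cos^2\varphi\,(\cos\varphi,-\sin\varphi)$. Therefore
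$$\|r_1\|\to\sqrt\rho,\qquad\|r_2\|\to\rho,\qquad\langle r_2,g\rangle\to\rho(2\rho-1).\tag{2.6}$$
Hence (2.3) and (2.4) cannot be improved.

The steepest descent step size at $g$ tends to $1$, and so does $a$. Thus $2/\sqrt3$ is also the best constant for steepest descent whenever the line search may fall short by a fixed percentage, however small.

*Remark 2.6* For a single cg cycle, (2.2) is due to Nemirovskii [11]. We use it in the form given by Hucker and Reiß [6, Proposition 4.6]. Kindermann [8] applies the same idea to one cycle preceded by implicit steps. Lemma 2.3 allows in addition any number of earlier factors that change sign.

The cardioid is known to describe compositions of *two* firmly nonexpansive maps [13]. Steepest descent applies $m$ orthogonal projections to $g$, and $m$ general projections can produce $-\cos^m(\pi/m)\,g$. So the projection property alone gives nothing better than $\Theta=2$. By (2.5), a mixed iteration of any length obeys the bound for two projections.

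### 2.2 Pure steepest descent

Theorem 2.4 lowers the bound $\Theta\le2$ of [9] to $2/\sqrt3$. It also gives $\|Tf_m\|\le\|g\|$ as long as $\rho_m\ge2/3$. For smaller residuals this inequality, conjectured in [9, Remark A.1], can fail.

*Example 2.7* Let $T=\operatorname{diag}(1,\sqrt{12},4)$ and $g=(\sqrt{48},\sqrt{700},\sqrt{1617})$. The first three steepest descent step sizes are $\frac1{15},\frac1{12},\frac15$, and
$$Tf_3=\Big(\tfrac{71}{225}\sqrt{48},\ \sqrt{700},\ \tfrac{236}{225}\sqrt{1617}\Big).$$
Thus $\|Tf_3\|^2>2483$, whereas $\|g\|^2=2365$. Rule (1.1) selects this iterate for the tolerance $0.11$.

This example is close to the worst case.

**Theorem 2.8** *For steepest descent with $f_0=0$ we have $\|Tf_m\|\le\|g\|$ if $m\le2$, and*
$$\|Tf_m\|\le\frac{\|g\|}{\cos(\pi/14)}\qquad\text{if }m\le4.$$
*Equality holds for $m=3$ and a suitable system in $\mathbb R^3$.*

The proof is in Appendix B. The best constant in (P3) for pure steepest descent, taken over all $m$, therefore satisfies
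$$1.0257\ldots=\frac1{\cos(\pi/14)}\le\Theta\le\frac1{\cos(\pi/6)}=1.1547\ldots$$
We have not determined whether iterates with $m\ge5$ can exceed the lower value. Nothing below depends on this.

### 2.3 Termination

Let $\mathcal L=\{x\in\mathsf D(F):\|y^\delta-F(x)\|\le\|b_0\|\}$. As in [9] we assume, for some $L\in\,]0,1[$ and $\eta\in[0,1[$,
$$\|E(v,w)\|\le L\|F'(w)(v-w)\|\quad\text{for }v,w\in\mathcal L,\ v-w\in\mathsf N(F'(w))^\perp,\tag{2.7}$$
$$\|P_{\mathsf R(F'(w))^\perp}(y-F(w))\|\le\eta\|y-F(w)\|\quad\text{for }w\in\mathcal L.\tag{2.8}$$
For $\rho\in[0,1[$, squaring shows that $\rho+L\sqrt{(1-\rho)(1+3\rho)}-1$ has the sign of $\rho-\mu_L$, where
$$\mu_L:=\frac{1-L^2}{1+3L^2}.$$
For $\overline\mu<\mu_L$ we thus have
$$\Lambda:=\max_{0\le\rho\le\overline\mu}\Big(\rho+L\sqrt{(1-\rho)(1+3\rho)}\Big)<1.\tag{2.9}$$

**Theorem 2.9** *Let $\mathcal L$ be closed in $X$ and assume (2.7) and (2.8). Let $\eta<\overline\mu<\mu_L$ and $R>(1+\eta)/(\overline\mu-\eta)$. Choose*
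$$\mu_n\in\Big]\eta+\frac{(1+\eta)\delta}{\|b_n\|},\ \overline\mu\Big].$$
*Then `REGINN` with arbitrary mixed inner iterations is well defined, stays in $\mathcal L$ and terminates. Further, $\|b_{n+1}\|\le\Lambda\|b_n\|$ for $n<N(\delta)$.*

*Proof* We follow the continuation argument of [9, Theorem 2.8]. Let $x_n\in\mathcal L$ and $\|b_n\|>R\delta$. The interval for $\mu_n$ is nonempty by the choice of $R$. By (2.8),
$$\|P_{\mathsf R(A_n)^\perp}b_n\|\le\delta+\eta(\|b_n\|+\delta)<\mu_n\|b_n\|.$$
So $m_n$ is finite by (P2).

Put $s=s_{n,m_n}\in\mathsf R(A_n^*)$. If $\tau\in[0,1]$ and $x_n+\tau s\in\mathcal L$, then (2.7), (2.4) and (2.9) give
$$\begin{aligned}\|y^\delta-F(x_n+\tau s)\|&\le(1-\tau)\|b_n\|+\tau\big(\|b_n-A_ns\|+L\|A_ns\|\big)\\&\le\big(1-\tau(1-\Lambda)\big)\|b_n\|.\end{aligned}\tag{2.10}$$
Let $\tau^*$ be the supremum of those $\tau\in[0,1]$ for which $x_n+[0,\tau]s\subset\mathcal L$. By (P1), $s$ is a descent direction for the residual, so $\tau^*>0$. The point $x_n+\tau^*s$ lies in the closed set $\mathcal L$, and by (2.10) it is an interior point. Hence $\tau^*=1$, and (2.10) with $\tau=1$ completes the induction. □

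The threshold $\mu_L$ cannot be raised.

*Example 2.10* Let $\mu_L<\mu<1$ and choose $\rho$ with $\max\{\mu_L,\mu^2\}<\rho<\mu$. By (2.6), Example 2.5 with small $\varepsilon$ satisfies
$$\|r_2\|<\mu<\|r_1\|,\qquad\langle r_2,Tf_2\rangle<0,\qquad\|r_2\|+L\|Tf_2\|>1.$$
Put $u=Tf_2/\|Tf_2\|$ and $w=-r_2/\|r_2\|$, so that $\langle u,w\rangle>0$. Choose a smooth $\psi\colon\mathbb R\to\mathbb R$ with
$$\psi(0)=\psi'(0)=0,\qquad0\le\psi'\le L,\qquad\psi(\|Tf_2\|)>1-\|r_2\|.$$
Define $F(x)=Tx+\psi(\langle Tx,u\rangle)\,w$ on $\mathbb R^2$. Since $L<1$, the map $F$ and all its derivatives $F'(x)$ are bijective. Hence (2.8) holds with $\eta=0$. For all $x,h$,
$$\|E(x+h,x)\|\le L|\langle Th,u\rangle|,\qquad\langle F'(x)h,u\rangle=\big(1+\psi'(\langle Tx,u\rangle)\langle w,u\rangle\big)\langle Th,u\rangle.$$
So (2.7) holds on all of $\mathbb R^2$. Take $y^\delta=y=g$, $x_0=0$, $\mu_0=\mu$ and $\delta$ small. Then $A_0=T$, $x_1=f_2$, and
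$$\|b_1\|=\|r_2\|+\psi(\|Tf_2\|)>1=\|b_0\|.$$
The first Newton step leaves the level set.

*Remark 2.11* The condition in [9] is $\overline\mu+\Theta L<1$. For steepest descent it was thus known that $\overline\mu<1-2L$ suffices, and the conjecture would have given $\overline\mu<1-L$. The triangle inequality $\|A_ns\|\le(1+\mu_n)\|b_n\|$ gives $\overline\mu<(1-L)/(1+L)$.

The number $\mu_L$ exceeds both $1-2L$ and $(1-L)/(1+L)$. It is at least $1-L$ exactly when $L\le1/3$. In that range the intended consequence of the conjecture is true, although the conjecture is not.

## 3 Local convergence

Throughout this section $\mathcal B\subset\mathsf D(F)$ is a closed ball about $x^+$ which contains $x_0$. We assume that $\|F'(x)\|\le C_F$ on $\mathcal B$ and that, for some $L\in\,]0,1[$,
$$\|E(v,w)\|\le L\|F'(w)(v-w)\|\quad\text{for all }v,w\in\mathcal B.\tag{3.1}$$
If $x_n\in\mathcal B$ and $\|b_n\|>R\delta$, then
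$$\|b_n-A_ne_n\|\le\delta+L\|A_ne_n\|\le\delta+L\|b_n\|+L\|b_n-A_ne_n\|.$$
Therefore
$$\|b_n-A_ne_n\|\le\gamma\|b_n\|,\qquad\gamma:=\frac{1/R+L}{1-L}.\tag{3.2}$$

### 3.1 Monotonicity of the error

We now require $\alpha\ge\alpha_{\min}>0$ in all implicit steps and set $\kappa=\alpha_{\min}/(\alpha_{\min}+C_F^2)$. If no implicit steps are used, we set $\kappa=1$.

**Lemma 3.1** *Let $\|T\|\le C_F$. In a mixed iteration put $z_m=(h_m-h_{m-1})(B)g$ and $\tau_m=t_m-t_{m-1}$. Then $f_m=f_{m-1}+T^*z_m$ and*
$$\langle r_m,z_m\rangle\ge0,\qquad\langle r_{m-1},z_m\rangle\ge\kappa\tau_m\|r_{m-1}\|^2,\qquad\|z_m\|\le\tau_m\|g\|.$$

The proof is in Appendix A.

**Theorem 3.2** *Assume (3.1). Let all tolerances lie in $[\underline\mu,\overline\mu]$, where*
$$\sqrt{2\gamma/\kappa}<\underline\mu\le\overline\mu<\mu_L.\tag{3.3}$$
*Then `REGINN` with arbitrary mixed inner iterations is well defined, stays in $\mathcal B$ and terminates. With $c=\kappa\underline\mu^2-2\gamma$ and $\Lambda$ from (2.9), there are $v_n\in Y$ such that, for $n<N(\delta)$,*
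$$x_{n+1}=x_n+A_n^*v_n,\qquad c\|v_n\|\|b_n\|\le\|e_n\|^2-\|e_{n+1}\|^2,\qquad\|b_{n+1}\|\le\Lambda\|b_n\|.\tag{3.4}$$
*The number $t^{(n)}=t_{m_n}$ of the $n$th inner run satisfies*
$$c\,t^{(n)}\|b_n\|^2\le\|e_0\|^2.\tag{3.5}$$

*Proof* Let $x_n\in\mathcal B$ and $\|b_n\|>R\delta$. We use the notation of Sect. 2.1 with $T=A_n$ and $g=b_n$. By (3.2) and (3.3), $\|P_{\mathsf R(T)^\perp}g\|\le\gamma\|g\|<\underline\mu\|g\|$. So $m_n$ is finite.

For $m\le m_n$ we have $\|r_{m-1}\|\ge\underline\mu\|g\|$. Expanding the square as in [2], and using Lemma 3.1 and (3.2), we find
$$\begin{aligned}\|f_m-e_n\|^2-\|f_{m-1}-e_n\|^2&=2\langle g-Te_n,z_m\rangle-\langle r_{m-1}+r_m,z_m\rangle\\&\le-c\,\tau_m\|g\|^2.\end{aligned}$$
Summation over $m$ gives
$$c\,t^{(n)}\|b_n\|^2\le\|e_n\|^2-\|e_{n+1}\|^2.$$
Hence $x_{n+1}\in\mathcal B$, and (3.5) follows inductively. The vector $v_n=\sum_mz_m=h_{m_n}(B)g$ satisfies $\|v_n\|\le t^{(n)}\|b_n\|$, which yields the first two claims in (3.4). Finally, (3.1), (2.4) and (2.9) give
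$$\|b_{n+1}\|\le\|r_{m_n}\|+L\|Tf_{m_n}\|\le\Lambda\|b_n\|.\qquad\square$$

Condition (3.3) can be met if $L$ is small and $R$ is large. For $\kappa=1$ it admits all tolerances allowed in [9, Theorem 3.7] for the cg-method alone, by Remark 2.11.

### 3.2 Convergence without stability

The usual proof of convergence [5, 9] compares the noisy iterates with those for exact data, by means of (P5). Under a switching rule these two sequences may be unrelated. We show instead that noisy runs accumulate at some sequence satisfying (3.4) with exact data. This extends the use of finitely branching sets of iterates in [9, Definition 3.9].

**Theorem 3.3** *Assume (3.1), and let $x^+$ be the only solution of $F(x)=y$ in $\mathcal B$. Let $\delta_j\to0$ and $\|y-y^{\delta_j}\|\le\delta_j$. For each $j$ let $\{x_n^j\}_{n\le N_j}$ be a run of `REGINN` from $x_0$ which satisfies (3.4), with $c>0$ and $\Lambda<1$ independent of $j$. Suppose that one of the following holds.*

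*(a) The runs use mixed inner iterations under the hypotheses of Theorem 3.2.*

*(b) $F'(x)$ is compact for every $x\in\mathcal B$.*

*Then $\|x^+-x^j_{N_j}\|\to0$.*

In case (a) the convergence is therefore uniform over all noisy data, all admissible tolerances and all switching rules.

*Proof* Suppose that $\|x^+-x^j_{N_j}\|\ge\varepsilon_0>0$ along a subsequence. By (3.4), all iterates of these runs lie in $\mathcal B$ and have distance at least $\varepsilon_0$ from $x^+$.

*Step 1: a limit sequence.* We construct $\xi_n\in\mathcal B$ recursively, starting with $\xi_0=x_0$. Assume that $N_j\ge n$ and $x_n^j\to\xi_n$ along a subsequence. Then $\|x^+-\xi_n\|\ge\varepsilon_0$, so $\beta_n:=y-F(\xi_n)\ne0$ by uniqueness.

Since $b_n^j\to\beta_n$, we have $N_j>n$ for large $j$. By (3.4) the vectors $v_n^j$ are bounded, and we may assume $v_n^j\rightharpoonup\bar v_n$. Moreover, $A_n^j\to A:=F'(\xi_n)$ in operator norm. We claim that, along a further subsequence,
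$$(A_n^j)^*v_n^j\to A^*\bar v_n\quad\text{in norm}.\tag{3.6}$$

In case (b) this follows from the compactness of $A^*$.

In case (a) we have $v_n^j=h^j(B_j)b_n^j$, where $B_j=A_n^j(A_n^j)^*$ and $h^j(\lambda)=(1-p^j(\lambda))/\lambda$ as in (2.1). By (3.5), the parameters $a_i$ of the factors of $p^j$ have a sum bounded by some $t$ independent of $j$. On $[0,M]$, $M=C_F^2$, each factor $q_i$ satisfies
$$|q_i|\le e^{a_iM},\qquad|q_i'|\le a_i,\qquad|q_i''|\le2a_i^2.$$
The product rule gives $|(p^j)'|\le te^{tM}$ and $|(p^j)''|\le2t^2e^{tM}$. Thus the functions $h^j(\lambda)=-\int_0^1(p^j)'(s\lambda)\,ds$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem a subsequence converges uniformly to a continuous function $h$. Since $B_j\to AA^*$ in norm, also $h^j(B_j)\to h(AA^*)$ in norm. So $v_n^j$ converges strongly, and (3.6) follows.

By (3.6), $x^j_{n+1}\to\xi_{n+1}:=\xi_n+F'(\xi_n)^*\bar v_n$, which completes the recursion. Write $\bar e_n=x^+-\xi_n$. Passing to the limit in (3.4), with the weak lower semicontinuity of the norm, we obtain for all $n$
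$$c\|\bar v_n\|\|\beta_n\|\le\|\bar e_n\|^2-\|\bar e_{n+1}\|^2,\qquad\|\beta_{n+1}\|\le\Lambda\|\beta_n\|,\qquad\|\bar e_n\|\ge\varepsilon_0.\tag{3.7}$$

*Step 2: the limit sequence converges.* Here we use the argument of [5] and [9, Lemma 3.8]. For $i<l$, (3.1) and (3.7) give
$$\begin{aligned}\|F'(\xi_i)\bar e_l\|&\le\|F'(\xi_i)(x^+-\xi_i)\|+\|F'(\xi_i)(\xi_l-\xi_i)\|\\&\le\frac{\|\beta_i\|+\|\beta_i-\beta_l\|}{1-L}\le\frac{3\|\beta_i\|}{1-L}.\end{aligned}$$
Hence, for $k<l$,
$$\begin{aligned}\|\xi_l-\xi_k\|^2&=\|\bar e_k\|^2-\|\bar e_l\|^2-2\sum_{i=k}^{l-1}\langle\bar v_i,F'(\xi_i)\bar e_l\rangle\\&\le\Big(1+\frac6{c(1-L)}\Big)\big(\|\bar e_k\|^2-\|\bar e_l\|^2\big).\end{aligned}$$
As $\|\bar e_n\|$ decreases, $\{\xi_n\}$ is a Cauchy sequence. Its limit lies in $\mathcal B$ and solves $F(x)=y$, because $\beta_n\to0$. The limit is therefore $x^+$, which contradicts $\|\bar e_n\|\ge\varepsilon_0$. □

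Case (b) removes stability from [9, Theorem 3.7] for compact derivatives.

**Corollary 3.4** *Assume (3.1), let $x^+$ be the only solution in $\mathcal B$, and let $F'(x)$ be compact for every $x\in\mathcal B$. Let the inner scheme, which may depend on $n$ and on the data in any way, satisfy (P2)–(P4) with fixed $\Theta$, $C_{\rm M}$ and $\Psi$. Let all tolerances lie in $[\underline\mu,\overline\mu]$, where $\Psi(\gamma)<\underline\mu$ and $\overline\mu+\Theta L<1$. Then $x_{N(\delta)}\to x^+$ as $\delta\to0$.*

*Proof* By (3.2), $\gamma_n\le\gamma\le\Psi(\gamma)<\underline\mu$. So $m_n$ is finite by (P2). Summing (P4) over $m\le m_n$ gives the first two parts of (3.4) with $c=C_{\rm M}(\underline\mu-\Psi(\gamma))$. The third part holds with $\Lambda=\overline\mu+\Theta L$ by (P3) and (3.1). Now apply Theorem 3.3(b). □

Without compactness, (P1)–(P4) do not imply convergence.

*Example 3.5* Let $X=Y=\mathbb R\times\ell^2$, and let $w_j$ be the unit vectors of $\ell^2$. With $\varepsilon=1/100$ and $k_j=\varepsilon/j$ define
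$$F(t,u)=(t,\ Ku+\varepsilon tu),\qquad Kw_j=k_jw_j.$$
The only solution of $F(x)=0$ is $x^+=0$. We have
$$E\big((t',u'),(t,u)\big)=\big(0,\ \varepsilon(t'-t)(u'-u)\big),$$
and the first component of $F'(t,u)(t'-t,u'-u)$ is $t'-t$. Hence (3.1) holds on the ball of radius $2$ with $L=0.04$.

Take $x_0=(1,0)$, $R=100$, $\mu_n=1/2$, $\delta_j=k_j/R$ and $y^{\delta_j}=0$. Then $b_0=(-1,0)$, $A_0=\operatorname{diag}(1,K+\varepsilon I)$ and $\gamma_0=0$. At noise level $\delta_j$ let the first inner iterate be
$$s_{0,1}=A_0^*(-1,w_j)=\big(-1,\ (k_j+\varepsilon)w_j\big),$$
and continue with Landweber steps. The residual of $s_{0,1}$ has norm $(k_j+\varepsilon)^2<1/2$, so $m_0=1$.

All later inner residuals are no larger, so (P1) and (P3) hold with $\Theta=2$. Property (P2) holds because the Landweber residuals converge from any starting point. Property (P4) holds with $C_{\rm M}=1/2$ and $\Psi(t)=4t$, since $(k_j+\varepsilon)^2-1<-\sqrt2/2$. The conditions of Corollary 3.4 on the tolerances are met.

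However, $x_1=(0,(k_j+\varepsilon)w_j)$ satisfies $\|F(x_1)\|\le k_j=R\delta_j$. So the run stops at $x_1$, with an error larger than $\varepsilon$ for every $j$.

## Appendix A: Proof of Lemmas 2.2 and 3.1

Let $r=r_{m-1}$ and $r'=r_m$. We assume $T^*r\neq0$, since stationary steps are trivial. Recall that $\|r\|\le\|g\|$.

### A.1 Gradient steps

Here $q=1-a\lambda$, $z_m=ar$ and $\tau_m=a$. The restriction on $a$ gives
$$\langle r',r-r'\rangle=a\big(\|T^*r\|^2-a\|Br\|^2\big)\ge0.$$
Thus $\|r'\|^2\le\langle r',r\rangle=\int q\,d\sigma_r\le\int\widehat q\,d\sigma_r$, which is (2.2). It also shows $\langle r',z_m\rangle\ge0$. The other claims of Lemma 3.1 are immediate.

### A.2 Implicit steps

Here $q=\alpha/(\alpha+\lambda)$, so $q^2\le q=\widehat q$ and (2.2) holds. Further, $\tau_m=1/\alpha$, $z_m=(\alpha I+B)^{-1}r$ and $r'=\alpha z_m$. Lemma 3.1 follows from $\kappa\tau_m\le(\alpha+\lambda)^{-1}\le\tau_m$ on $[0,C_F^2]$.

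### A.3 cg cycles

Let the cycle start at $f_i$. After $k$ steps the residual $r_{i+k}=q(B)r_i$ is orthogonal to $Br_i,\dots,B^kr_i$. Write $q=(1-\lambda/\zeta)u$ with $\zeta=\zeta(q)$. Then $0<u\le1$ on $[0,\zeta[$, and $q-u=-\lambda u/\zeta$ is orthogonal to $q$ in $L^2(\sigma_{r_i})$. Therefore
$$\int q^2\,d\sigma_{r_i}=\int\Big(1-\frac\lambda\zeta\Big)u^2\,d\sigma_{r_i}\le\int_{[0,\zeta[}qu\,d\sigma_{r_i}\le\int\widehat q\,d\sigma_{r_i}.$$
This is (2.2).

For Lemma 3.1 we argue as Hanke [4]. The cg search directions are $d_i=T^*r_i$ and
$$d_l=T^*r_l+\frac{\|T^*r_l\|^2}{\|T^*r_{l-1}\|^2}\,d_{l-1},$$
and the step lengths are positive. Hence $h_m-h_{m-1}=\sum_{l=i}^{m-1}c_lp_l$ with $c_l>0$. Consequently $z_m=\sum_lc_lr_l$, and evaluation at $\lambda=0$ gives $\tau_m=\sum_lc_l$.

By orthogonality, $\langle r_{l'},r_l\rangle=\|r_{l'}\|^2$ for $i\le l\le l'\le m$. We conclude that
$$\langle r',z_m\rangle=\tau_m\|r'\|^2,\qquad\langle r,z_m\rangle=\tau_m\|r\|^2,\qquad\|z_m\|\le\tau_m\|g\|.\qquad\square$$

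## Appendix B: Proof of Theorem 2.8

If $T^*r_m=0$, then $Tf_m$ is an orthogonal projection of $g$ and there is nothing to prove. So we assume that the iteration does not become stationary.

Write $r_{k+1}=r_k-a_kBr_k$ and $R_k=\|r_k\|^2$. Exact line search means $\langle Br_k,r_{k+1}\rangle=0$. As $B$ is self-adjoint, this gives the classical relations (cf. [1])
$$\langle r_k,r_{k+1}\rangle=\langle r_k,r_{k+2}\rangle=R_{k+1}.\tag{B.1}$$
For $m=1,2$ we get $\|Tf_m\|^2=R_0-2R_1+R_m\le R_0$.

### B.1 The upper bound

Put $\theta=\pi/14$, $c_1=1/\sin4\theta$ and $c_2=1/\sin2\theta$. Then
$$\cot^2\theta-2c_2\cot\theta=-1,\qquad c_2^2=2c_1(\cot\theta-c_2),\qquad c_1^2=2(c_1+c_2)\tan\theta.\tag{B.2}$$
The first two identities hold for every angle at which they are defined; note that $\cot\theta-c_2=\cot2\theta$. The third is equivalent to $\cos\theta=2\sin4\theta\sin3\theta$, that is, to $\cos7\theta=0$.

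For $m\ge2$ let $W=\cot\theta\,r_m-c_2r_{m-1}-c_1r_{m-2}$. By (B.1) and the first two identities in (B.2),
$$\|W\|^2=c_1^2R_{m-2}-R_m.$$
Adding $\|Tf_m\|^2=R_0-2\langle g,r_m\rangle+R_m$ to $\|\tan\theta\,g+W\|^2$ and using the third identity, we obtain
$$\begin{aligned}&\|Tf_m\|^2+\|\tan\theta\,g+W\|^2\\&\quad=\frac{R_0}{\cos^2\theta}-2\tan\theta\,\Big[c_1\big(\langle g,r_{m-2}\rangle-R_{m-2}\big)+c_2\big(\langle g,r_{m-1}\rangle-R_{m-2}\big)\Big].\end{aligned}\tag{B.3}$$

For $m=3$ the bracket vanishes by (B.1), and the bound follows.

For $m=4$ we have $\langle g,r_2\rangle=R_1\ge R_2$. If $\langle Bg,r_3\rangle\ge0$, then also
$$\langle g,r_3\rangle=\langle r_1,r_3\rangle+a_0\langle Bg,r_3\rangle\ge R_2,$$
so the bracket is nonnegative. If $\langle Bg,r_3\rangle<0$, then
$$\|Tf_4\|^2-\|Tf_3\|^2=2a_3\langle Bg,r_3\rangle+R_4-R_3<0,$$
and the case $m=3$ applies.

### B.2 The extremal system

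Consider
$$G=\begin{pmatrix}R_0&R_1&R_1&S\\R_1&R_1&R_2&R_2\\R_1&R_2&R_2&R_3\\S&R_2&R_3&R_3\end{pmatrix},\qquad\ell=(\tan\theta,\,-c_1,\,-c_2,\,\cot\theta)^\top.$$
Set $R_1=1$. The second, third, fourth and first rows of $G\ell=0$ determine, in this order,
$$R_2\approx0.506,\qquad R_3\approx0.362,\qquad S\approx-0.456,\qquad R_0\approx24.46.$$
The first three leading minors of $G$ are $R_0$, $R_0-1$ and $(1-R_2)(R_0R_2-1)$, and all are positive. Since $G\ell=0$ and $\cot\theta\ne0$, the matrix $G$ is positive semidefinite of rank three. It is therefore the Gram matrix of vectors $r_0,\dots,r_3\in\mathbb R^3$ such that $r_0,r_1,r_2$ form a basis and
$$\tan\theta\,r_0-c_1r_1-c_2r_2+\cot\theta\,r_3=0.\tag{B.4}$$

Let $a_0=a_1=1$ and $a_2=(1-S)/(1-R_2)\approx2.95$. Define $B$ by $Br_k=(r_k-r_{k+1})/a_k$ for $k=0,1,2$. Then
$$\big(\langle Br_i,r_k\rangle\big)_{i,k=0}^2=\begin{pmatrix}R_0-1&0&1-R_2\\0&1-R_2&0\\1-R_2&0&(R_2-R_3)/a_2\end{pmatrix}.$$
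This matrix is symmetric. It is positive definite because $(R_0-1)(R_2-R_3)/a_2>1>(1-R_2)^2$.

Take $T=B^{1/2}$ and $g=r_0$. From $G$ we read off $\langle Br_k,r_{k+1}\rangle=0$ for $k=0,1,2$. So $r_1,r_2,r_3$ are the residuals of steepest descent. By (B.3) and (B.4), $\|Tf_3\|=\|g\|/\cos\theta$. □
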